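# A Short Proof of the $(1+\alpha)$-Approximation for the Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Katzir and Raz showed that an $\alpha$-approximation algorithm for knapsack with running time $O(f(N))$ yields a $(1+\alpha)$-approximation algorithm for the Generalized Assignment Problem (GAP) on $N$ items and $M$ bins, with running time $O(M\cdot f(N)+M\cdot N)$. We prove this theorem by recording one number per item and applying two inequalities. The proof uses no profit decomposition, no submodularity and no outside result. The algorithm is theirs, with its implicit rule that no item of negative residual profit is selected. The accounting adapts an argument of Dobzinski, Nisan and Schapira for auctions with exact demand oracles.

**Keywords:** Generalized Assignment Problem, greedy algorithms, approximation algorithms.

## 1 Introduction

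This note concerns GAP in its profit-maximizing form:

**Instance:** $N$ items and $M$ bins $C_1,\dots,C_M$, each bin with a capacity. Placing item $i$ in $C_j$ uses $s(i,j)\ge 0$ of that capacity and yields profit $p(i,j)\ge 0$.

**Objective:** Choose disjoint sets of items, one fitting in each bin, of the largest total profit.

The case $M=1$ is the knapsack problem. An algorithm is an *$r$-approximation* if it always obtains at least a $1/r$ fraction of the optimal profit.

Chekuri and Khanna [3] showed that filling the bins one at a time gives ratio $2+\epsilon$ when profits do not depend on the bin. For general profits, Fleischer et al. [9] obtained ratio $1+\alpha+\epsilon$ by local search, given an $\alpha$-approximation for knapsack. Cohen, Katzir and Raz [5] obtained $1+\alpha$ with a single knapsack call per bin. Other algorithms achieve better ratios [2, 7, 9, 10].

We know of two proofs of the theorem of [5]. The original one uses the local-ratio technique [1]. It splits the profit matrix in two at each level of a recursion and bounds the two parts separately, one of them by induction. A further lemma identifies the recursion with an iterative algorithm, whose running time is then counted.

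The second proof, found in Goundan and Schulz [11] (see also [2]), recasts the problem on the ground set of all pairs consisting of a bin and a set that fits in it. One checks that the resulting objective is monotone and submodular, and that a knapsack call approximately maximizes its marginal value. One then needs the locally greedy theorem of Fisher, Nemhauser and Wolsey [8], extended to approximate oracles. Chekuri and Kumar [4] give a related analysis for coverage functions.

The proof in this note needs neither the decomposition nor the reformulation. It works with the actual assignment, and records what each item earns at the moment when its optimal bin is about to be filled.

The idea behind this accounting is not new. The closest earlier work is the 2-approximation of Dobzinski, Nisan and Schapira [6] for auctions with XOS bidders, in which item prices only rise and their increments add up to a lower bound on the welfare. For $\alpha=1$, our proof is essentially theirs specialized to GAP. They deduce that prices rise from the exactness of the oracle. For $\alpha>1$ this deduction is unavailable, and the property has to be enforced. What we claim is a simpler proof of the $(1+\alpha)$ theorem than the two above. We do not claim a conceptual advance over [6], and the adaptation may be known to experts.

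Section 2 contains the algorithm and the complete proof. Section 3 relates the algorithm to the two versions in [5], and Section 4 gives extensions.

## 2 The short proof

Let $A$ be an $\alpha$-approximation for knapsack with nonnegative profits, running in time $O(f(N))$ on at most $N$ items. We say that item $i$ *earns* $p(i,k)$ while it lies in bin $C_k$, and earns $0$ while it is unassigned. For a vector $P$ and a set $X$ of items, write $P(X)=\sum_{i\in X}P[i]$.

**Algorithm 1 (Cohen, Katzir and Raz).** *Start with all bins empty. In round $j=1,\dots,M$:*

1. *For each item $i$, let its residual profit $P_j[i]$ be $p(i,j)$ minus what $i$ currently earns.*
2. *Run $A$ on bin $C_j$ with profits $P_j$, omitting the items with $P_j[i]<0$. Let $S_j$ be the result.*
3. *Move the items of $S_j$ into $C_j$, taking them out of any earlier bins.* ■

The output is feasible, because each bin receives a set that fits and afterwards only loses items. By step 2, no item's earnings ever fall. Moreover,

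$$\alpha\cdot P_j(S_j)\ \ge\ P_j(X)\qquad\text{for every set $X$ that fits in $C_j$,}\tag{1}$$

since deleting the omitted items from $X$ leaves a set that fits and does not lower $P_j(X)$.

**Theorem 2.1.** *Algorithm 1 is a $(1+\alpha)$-approximation for GAP and runs in time $O(M\cdot f(N)+M\cdot N)$.*

*Proof:* Let $\mathrm{ALG}$ be the profit of the output, and let $(O_1,\dots,O_M)$ be an optimal assignment, of profit $\mathrm{OPT}$. For $i\in O_j$, let $u_i$ be what item $i$ earns just before round $j$. For an item in no $O_j$, let $u_i=0$.

Earnings start at $0$ and never fall, so $\sum_i u_i\le \mathrm{ALG}$. Round $j$ raises the total profit by exactly $P_j(S_j)$. Hence, by (1),

$$\alpha\cdot\mathrm{ALG}\;=\;\sum_{j}\alpha\cdot P_j(S_j)\;\ge\;\sum_j P_j(O_j)\;=\;\mathrm{OPT}-\sum_i u_i\;\ge\;\mathrm{OPT}-\mathrm{ALG}.$$

If we store the current bin of each item, every round costs one call to $A$ and $O(N)$ further operations. ■

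The following example from [5] shows that the ratio is tight. Take two bins of capacity $1$ and two items of size $1$, with profit vectors $(\alpha,0)$ and $(1,1)$. In round 1, $A$ may select the second item, after which all residual profits in round 2 are $0$. Then $\mathrm{ALG}=1$ and $\mathrm{OPT}=1+\alpha$.

## 3 Implementation Notes

Theorem 2.1 does not depend on this section. Here we check that it covers the full statement of [5].

**The recursive version.** Our Algorithm 1 is the iterative algorithm of [5], whereas Claim 2.1 of [5] is stated for a recursive one. That version starts from the matrix $p_1=p$. At level $j$ it runs $A$ on column $j$ of $p_j$. It forms $p_{j+1}$ by subtracting $p_j[i,j]$ from the later entries of row $i$, for each selected item $i$. In the end, each item goes to the last bin that selected it.

**Claim 3.1.** *If both versions make their selections as in step 2, with the same answers from $A$ on the same inputs, they return the same assignment.*

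*Proof:* We show by induction on $j$ that $p_j[i,k]=p(i,k)-e_i$ for all $k\ge j$, where $e_i$ is what item $i$ earns just before round $j$. This is clear for $j=1$. If it holds for $j$, then column $j$ of $p_j$ equals $P_j$, so both versions select $S_j$. For $i\notin S_j$, neither the earnings nor the later entries change. An item $i\in S_j$ now earns $p(i,j)$, and for $k>j$,

$$p_{j+1}[i,k]=(p(i,k)-e_i)-(p(i,j)-e_i)=p(i,k)-p(i,j).$$

This completes the induction. The two versions therefore select the same sets, and both leave each item in the last bin that selected it. ■

**Negative residual profits.** The rule that no item of negative residual profit is selected is implicit in [5]. It is used there to bound the contribution of the selected rows by the profit of the selected set. If $A$ accepts negative profits and never selects such an item, our proof applies without the omission in step 2.

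No proof can dispense with the rule. Let $\alpha=2$, and consider four bins of capacity $2$ with the following items.

| item | size in every bin | profit in $C_1$ | profit in $C_2$ | profit in $C_3$ | profit in $C_4$ |
|---|---|---|---|---|---|
| $a$ | 2 | 2 | 0 | 0 | 0 |
| $x$ | 1 | 1 | 1 | 0 | 0 |
| $b$ | 2 | 0 | 0 | 2 | 0 |
| $y$ | 1 | 0 | 0 | 2 | 2 |

Suppose the selections are $\{x\},\emptyset,\{x,y\},\emptyset$. They gain $1,0,1,0$, while the best possible gains in these rounds are $2,0,2,0$, so (1) holds throughout. However, round 3 selects $x$ at residual profit $-1$. The output has profit $2$, and the diagonal assignment has profit $7>(1+\alpha)\cdot 2$.

## 4 Conclusions and Extensions

The ratio $1+\alpha$ comes from splitting the optimal profit of each item into two parts: what the item already earns when its optimal bin is reached, and the residual. The first parts total at most $\mathrm{ALG}$, and the second at most $\alpha\cdot\mathrm{ALG}$.

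Sizes and capacities entered only through the fact that a subset of a fitting set also fits. The proof therefore applies unchanged to the Separable Assignment Problem [9], where each bin has an arbitrary downward-closed family of feasible sets, given an $\alpha$-approximation for a single bin. It also covers the multiple-choice extension mentioned in [5], where an item has several size and profit options in each bin. There $A$ must be an $\alpha$-approximation for the multiple-choice knapsack problem. An item earns the profit of its current option, and step 2 omits the options of negative residual profit.
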